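# Common and Distributed Knowledge among Friends in Agent-Knowledge Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agent-knowledge logic, introduced by Nishimura (2024), is a hybrid logic of knowledge and friendship with names for both agents and worlds. We determine which of the standard notions of group knowledge can be added to it without losing decidability, when the group consists of my friends at the world of evaluation. Throughout, knowledge is S5, friendship is symmetric and irreflexive, and the set of agents is arbitrary. Suppose first that the facts known by the group do not depend on the speaker. Then any two of common knowledge, distributed knowledge and world nominals give a decidable logic, while the three together are undecidable. With world nominals present, we classify all combinations of common knowledge, iterated mutual knowledge, distributed knowledge and the universal operator over agents. If the group may know facts about the speaker, then one world nominal makes each single group operator undecidable, even "one of my friends knows."

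## 1 Introduction

Epistemic logic owes many of its applications to what it says about groups. Halpern and Moses [10] arranged the states of knowledge of a group in a hierarchy: distributed knowledge, "someone knows," "everyone knows," the iterations of "everyone knows," and common knowledge. When groups are given by listing their members, all of these fit into one decidable logic [8].

In a social network, groups are seldom given by lists. The Facebook logic of Seligman, Liu and Girard [17] therefore evaluates formulas at pairs of an agent and a world, and lets the agent speak of "my friends." Nishimura's agent-knowledge logic [14] modifies it in two ways. It separates *agent-free* facts from personal properties, and it has nominals for worlds as well as for agents. Nishimura proposes bringing common knowledge, distributed knowledge and a universal operator over agents into this logic. The same paper notes that little use has yet been found for world nominals.

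We take up this proposal for the group of my friends. Consider the sentence "it is common knowledge among my friends that there is a party, and together they know that it is on Friday, although none of them knows this alone." We write it as
$$\mathsf C p\land \mathsf D q\land\neg\Diamond_A\Box_K q .$$
Here $\mathsf C$ and $\mathsf D$ are the usual operators, applied to those who actually are my friends. These people need not have names, and they need not know who belongs to the group.

We work with the frames of Facebook logic, where knowledge is given by equivalence relations and friendship is symmetric and irreflexive. We prove three results.

1. For agent-free arguments, **any two of common knowledge, distributed knowledge and world nominals are decidable together, but all three are not** (Theorems 4.1 and 5.1). The proof also shows that Facebook logic stays decidable when both operators are added with agent-free arguments.
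2. For agent-free arguments and with world nominals, there are exactly two maximal decidable choices of operators. One consists of distributed knowledge and the universal operator. The other consists of common knowledge and all levels of mutual knowledge (Corollary 5.4).
3. The restriction to agent-free arguments is necessary. With one world nominal, every operator of the Halpern–Moses hierarchy gives an undecidable logic once my friends may know things about *me* (Theorem 5.5).

Proof systems for Facebook logic without group operators were given by Sano [16] and by Balbiani and Fernández González [1]. Seligman et al. [18] discuss common knowledge in social networks, assuming finitely many agents who all have names. They note that without this assumption a general binder for "me" is undecidable. Theorem 5.5 shows that, given a world nominal, one fixed use of such a binder is enough.

Groups whose membership varies between worlds were studied by Moses and Tuttle [13] and Grove and Halpern [9]. Bílková, Christoff and Roy [4] axiomatize common and distributed knowledge for such groups, but their common knowledge re-evaluates the group at each step. Humml and Schröder [12] keep the group fixed and obtain an EXPTIME-complete logic of common knowledge, assuming that membership is the same in all worlds. In our setting membership varies between worlds, and the group is still held fixed while common knowledge is evaluated.

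Section 2 recalls agent-knowledge logic and two classical theorems. Section 3 defines the group operators. Section 4 contains the decidability results and Section 5 the undecidability results. Section 6 lists remaining questions.

## 2 Preliminary

### 2.1 Agent-Knowledge Logic

We follow [14].

**Definition 2.1.** Let $\mathbf{Prop}_A,\mathbf{Prop}_K,\mathbf{Nom}_A,\mathbf{Nom}_K$ be disjoint countably infinite sets. The formulas of $\mathcal L_{\rm AK}$ are
$$\varphi::=p_A\mid p_K\mid a\mid k\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_A\varphi\mid\Box_K\varphi\mid @_a\varphi\mid @_k\varphi ,$$
where $p_A,p_K,a,k$ range over these four sets in order. We call $k$ a *world nominal*. The other connectives and the duals $\Diamond_A,\Diamond_K$ are defined as usual.

**Definition 2.2.** A *model* is a tuple $\mathcal M=(W_A,W_K,(R_y)_{y\in W_K},(S_x)_{x\in W_A},V)$ where

- $W_A$ and $W_K$ are non-empty sets of *agents* and *worlds*,
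- each $R_y$ is a symmetric irreflexive relation on $W_A$,
- each $S_x$ is an equivalence relation on $W_K$,
- $V$ assigns a set of agents to each $p_A$, a set of worlds to each $p_K$, an agent to each $a$, and a world to each $k$.

We use the same letter for a nominal and its value. The set $R_y(x)$ consists of the *friends* of $x$ at $y$. A *class* of $x$ is an equivalence class of $S_x$, and a *step* of $x$ is a pair in $S_x$.

At a pair $(x,y)$, the atoms $p_A,a$ are evaluated at $x$, and $p_K,k$ at $y$. The modal clauses are
$$\begin{aligned}
(x,y)\models\Box_A\varphi&\iff(x',y)\models\varphi\text{ whenever }xR_yx', &(x,y)\models @_a\varphi&\iff(a,y)\models\varphi,\\
(x,y)\models\Box_K\varphi&\iff(x,y')\models\varphi\text{ whenever }yS_xy', &(x,y)\models @_k\varphi&\iff(x,k)\models\varphi.
\end{aligned}$$

Nishimura also considers arbitrary relations. Here the conditions of Definition 2.2 are always in force, and a language is *decidable* if satisfiability in these models is decidable. Facebook logic has the same frames and no world nominals, and its variables denote arbitrary subsets of $W_A\times W_K$.

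### 2.2 Monadic Second-Order Logic and Tilings

A relational structure has *tree-width at most $m$* if there is a tree whose nodes carry sets of at most $m+1$ elements, called *bags*, with two properties. Every element and every related tuple lies within a bag, and the bags containing a given element form a connected subtree. Labelled forests have tree-width at most 1. We write MSO for monadic second-order logic.

**Theorem 2.3** (Rabin [15], Courcelle [6])**.** Given $m$ and an MSO sentence, it is decidable whether the sentence has a countable model of tree-width at most $m$.

**Theorem 2.4** (Berger [3])**.** Given a finite set $\Gamma$ and relations $\mathit{Hor},\mathit{Ver}\subseteq\Gamma^2$, it is undecidable whether there is a *tiling*, that is, a map $\tau:\mathbb N^2\to\Gamma$ with $(\tau(i,j),\tau(i+1,j))\in \mathit{Hor}$ and $(\tau(i,j),\tau(i,j+1))\in \mathit{Ver}$ for all $i,j$.

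## 3 Group Knowledge among Friends

### 3.1 Group Operators

**Definition 3.1.** Let $G=R_y(x)$. At the pair $(x,y)$:

- $\mathsf D\varphi$ holds if $(x,y')\models\varphi$ for every $y'$ such that $yS_zy'$ for all $z\in G$.
- $\mathsf S\varphi$ holds if there is $z\in G$ such that $(x,y')\models\varphi$ whenever $yS_zy'$.
- $\mathsf E^n\varphi$, for $n\ge1$, holds if $(x,y')\models\varphi$ for every $y'$ reached from $y$ by $n$ steps of members of $G$.
- $\mathsf C\varphi$ holds if $\mathsf E^n\varphi$ holds for all $n\geq 1$.
- $\mathsf A\varphi$ holds if $(z,y)\models\varphi$ for all $z\in W_A$.

We abbreviate $\neg\mathsf D\neg\varphi$ by $\hat{\mathsf D}\varphi$. By reflexivity, $\mathsf E^{n+1}\varphi$ implies $\mathsf E^n\varphi$.

**Definition 3.2.** A formula is *agent-free* if it is a Boolean combination of formulas of the forms $p_K$, $k$, $@_a\psi$ and $\mathsf A\psi$. For $X\subseteq\{\mathsf A,\mathsf D,\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$, the language $\mathcal L(X)$ extends $\mathcal L_{\rm AK}$ by the operators in $X$, where all of them except $\mathsf A$ take only agent-free arguments. Its fragment without world nominals is $\mathcal L^-(X)$.

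The truth of an agent-free formula depends only on the world. Conversely, any formula $\psi$ with this property is equivalent to $@_a\psi$. For agent-free $\psi$, the formulas $\mathsf S\psi$ and $\mathsf E^1\psi$ are already expressible as $\Diamond_A\Box_K\psi$ and $\Box_A\Box_K\psi$.

### 3.2 Examples

If $\Diamond_Aa\land\Diamond_Ab\land\Box_A(a\lor b)$ holds, then $\mathsf C$ and $\mathsf D$ are the classical operators for the group $\{a,b\}$. The following formulas go beyond listed groups.

- $\Diamond_A\mathsf Cp_K$: I have a friend among whose friends $p_K$ is common knowledge.
- $\mathsf C\,@_a\mathsf Dp_K$: it is common knowledge among my friends that the friends of $a$ together know $p_K$.
- $\mathsf Dk$: by pooling their knowledge, my friends can tell that the world is $k$.

In contrast, $\mathsf Sp_A$ says "one of my friends knows that I am $p_A$." Its argument is not agent-free. Such formulas are treated in Section 5.2.

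## 4 Decidable Extensions

This section proves the following theorem.

**Theorem 4.1.** The following languages are decidable:

1. $\mathcal L(\mathsf C,\mathsf E^2,\mathsf E^3,\dots)$,
2. $\mathcal L(\mathsf A,\mathsf D)$,
3. $\mathcal L^-(\mathsf C,\mathsf D)$.

Fix an input formula $\varphi$. Prefixing it by $@_{a_0}$ for a fresh $a_0$ preserves satisfiability, so we assume that it has this form. In the first two cases we also prefix $@_{k_0}$ for a fresh $k_0$. An agent or world is *named* if it is the value of a nominal occurring in $\varphi$.

If $\varphi$ is satisfiable, it has a countable model. Indeed, expand any model by predicates for the truth of the subformulas, and take a countable elementary substructure. The clause for $\mathsf C$ is preserved because each $\mathsf E^n$ is first-order definable. Below, $\mathcal M$ is a countable model of $\varphi$, which we rebuild into a model $\mathcal M'$ to which the next lemma applies.

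**Lemma 4.2.** Suppose that from $\varphi$ we can compute a number $m$ and MSO formulas which define worlds, agents, the relations $R$ and $S$, and a valuation of the symbols of $\varphi$. Worlds are elements, and agents may be elements or sets. Suppose that whenever $\varphi$ is satisfiable, these formulas define a model of $\varphi$ in some countable structure of tree-width at most $m$. Then satisfiability is decidable.

*Proof.* An MSO sentence can say that the defined objects form a model and that $\varphi$ holds at some pair. The clause for $\mathsf C$ needs only reachability among worlds, which is expressible in MSO. Apply Theorem 2.3 to this sentence. ∎

### 4.1 Common Knowledge

The first construction is an unravelling of the kind used for guarded logics [2].

**Definition 4.3.** Let $B_0$ be the set of named agents and worlds. A *window* consists of $B_0$ and at most five further agents or worlds of $\mathcal M$. The finite sequences of windows form a tree. At each sequence place a copy of its last window, and at the empty sequence a copy of $B_0$. These copies are the bags. Identify the copies of the same element in neighbouring bags.

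The resulting elements are the agents and worlds of $\mathcal M'$, and $h$ maps each to its original. Put $zR'_wz'$ if $z,z',w$ lie in one bag and $h(z)R_{h(w)}h(z')$. Let $S'_z$ be the equivalence relation generated by the pairs $(w,w')$ such that $z,w,w'$ lie in one bag and $h(w)S_{h(z)}h(w')$. Pull back the valuation along $h$.

Each named element has just one copy, which lies in every bag. Hence $\mathcal M'$ is a model. The map $h$ preserves friendship and steps.

**Lemma 4.4.** If $z$ and $w$ lie in a common bag, then $(z,w)$ and $(h(z),h(w))$ satisfy the same subformulas of $\varphi$.

*Proof.* We use induction on the formula. The cases of atoms, Boolean connectives and $@$ are immediate.

If $zR'_wz'$, then $z'$ and $w$ share a bag. If $wS'_zw'$, then $z$ and $w'$ share a bag. So true formulas $\Box_A\psi$ and $\Box_K\psi$ pass from $\mathcal M$ to $\mathcal M'$. If one of them is false in $\mathcal M$, move to a child bag containing $z$, $w$ and a copy of a witness.

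Every world $w'$ shares a bag with $a_0$. Thus the induction hypothesis gives an agent-free $\psi$ the same value at $w'$ and $h(w')$. Since $h$ preserves friendship and steps, true formulas $\mathsf E^n\psi$ and $\mathsf C\psi$ pass to $\mathcal M'$.

Suppose that one of them fails in $\mathcal M$ along a path $h(w)=y_0S_{x_1}y_1\cdots S_{x_l}y_l$. Starting at a bag containing $z$ and $w$, append the windows
$$B_0\cup\{h(z),h(w),y_{i-1},x_i,y_i\}\qquad(i=1,\dots,l).$$
These bags contain a copy of the path, and its agents are friends of $z$ at $w$. ∎

*Proof of Theorem 4.1(1).* Regard friendship and the generating pairs of the relations $S'_z$ as two ternary relations. Together with the valuation, they form a countable structure of tree-width at most $|B_0|+4$. The model $\mathcal M'$ is MSO-definable in it and satisfies $\varphi$ by Lemma 4.4. Apply Lemma 4.2. ∎

### 4.2 Distributed Knowledge

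A witness for $\hat{\mathsf D}\psi$ concerns all my friends at once, so it need not fit into a bag. We therefore separate agents from the positions which they occupy in a world. The following notions will also be used in Section 4.3.

Let $\Sigma$ consist of the subformulas of $\varphi$ and of the formulas $\Diamond_Aa$ and $\Diamond_Kk$, for the nominals in $\varphi$. The *type* of $(x,y)$ is the set of members of $\Sigma$ true there. Its *kind* is the part of the type consisting of formulas $p_A$, $a$ and $\Box_K\psi$. The kind is constant on each class of $x$.

**Definition 4.5.** A *scaffold* is a forest of new worlds. Each world $w$ has an *original* $h(w)\in W_K$ and a set of *positions*. Each position $p$ has an original $h(p)\in W_A$, and has the type and kind of $(h(p),h(w))$. Every world has exactly one position for each named agent. These positions are called named.

An unnamed position may be *attached* to one earlier position of the same world, provided that their originals are friends at $h(w)$. Two positions of $w$ are *adjacent* if one is attached to the other, or if one is named and their originals are friends at $h(w)$.

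Both of our scaffolds use the following witness rule.

**(W)** For each position $p$ of $w$ and each formula $\Box_K\psi$ or $\mathsf D\psi$ in $\Sigma$ which is false at $(h(p),h(w))$, choose a world $y$ of $\mathcal M$ witnessing this. If $y$ is unnamed, give $w$ a new child $w'$ with $h(w')=y$. The *crew* of $w'$ is $\{p\}$ for $\Box_K\psi$, and the set of positions adjacent to $p$ for $\mathsf D\psi$.

By construction,
$$h(w)\,S_{h(q)}\,h(w')\quad\text{for every }q\text{ in the crew of }w'.\tag{1}$$

For Theorem 4.1(2), take the named worlds as roots and apply (W) repeatedly. The unnamed positions of $w$ are the finite non-empty $R_{h(w)}$-walks through unnamed agents. The original of a walk is its last member, and the one-step extensions of a walk are attached to it. So every agent of $\mathcal M$ is an original in every world. Also, the originals of the positions adjacent to $p$ are exactly the friends of $h(p)$.

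Agents will be runs, as in the quasimodel method [7, 11].

**Definition 4.6.** The *profile* of a position $p$ lists the types of $(h(p),k)$ for all named worlds $k$. A *run* $r$ chooses a position $r(w)$ in every world, subject to these conditions:

- All chosen positions have the same profile.
- If $r(w)$ is in the crew of $w'$, then $r(w')$ has the same kind as $r(w)$. If moreover $w'$ was created for $\Box_K\psi$, then $\psi$ is not in the type of $r(w')$.

The agents of $\mathcal M'$ are the runs. Two runs are friends at $w$ if their positions there are adjacent. The equivalence relation $S'_r$ is generated by the edges $(w,w')$ with $r(w)$ in the crew of $w'$, and the pairs $(w,k)$ with $\Diamond_Kk$ in the type of $r(w)$. The valuation is read off the types.

Any choice of positions with a constant original $x$ is a run, by (1) and the choice of witnesses. We call such a run *faithful*. Every position lies on a faithful run, and for such a run $h$ maps $S'_r$ into $S_x$. Each named agent has exactly one run, and named worlds occur only as roots. Thus $\mathcal M'$ is a model.

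**Lemma 4.7.** For $\psi\in\Sigma$, we have $(r,w)\models\psi$ if and only if $\psi$ is in the type of $r(w)$.

*Proof.* We use induction on the formula. Atoms, Boolean connectives and $@_a$ are immediate. For $@_k$, the common profile shows that $r(k)$ has the type of $(h(r(w)),k)$. The cases of $\Box_A$ and $\mathsf A$ hold because every position lies on a run.

*Case $\Box_K\psi$.* The kind of $r(w)$ is constant on the classes of $r$. For edges this is required by the definition. For a pair $(w,k)$ it follows from the observation about $r(k)$. Hence, if $\Box_K\psi$ is in the type of $r(w)$, reflexivity puts $\psi$ in the type of $r(v)$ throughout the class.

If it is not, consider the witness $y$ chosen in (W). If $y$ is unnamed, the new child is a witness for $r$. If $y=k$, then $wS'_rk$ and $\psi$ is not in the type of $r(k)$.

*Case $\mathsf D\psi$.* The agent-free formula $\psi$ has the same value at any world $v$ and at $h(v)$. Suppose that $\mathsf D\psi$ is in the type of $r(w)$, and that no friend of $r$ at $w$ distinguishes $w$ from $v$. Every friend $x$ of $h(r(w))$ has a faithful run through a position adjacent to $r(w)$. Hence $h(w)S_xh(v)$ for all such $x$, and $\psi$ holds at $h(v)$.

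If $\mathsf D\psi$ is not in the type, consider the witness $y$. If it is unnamed, all friends of $r$ have positions in the crew of the new child. If $y=k$, all their positions contain $\Diamond_Kk$ in their types. In both cases $\mathsf D\psi$ fails at $(r,w)$. ∎

*Proof of Theorem 4.1(2).* Code the scaffold as a countable forest whose nodes are the worlds and positions. The parent of an unattached position is its world. The parent of an attached position is the position to which it is attached. The parent of a world created by (W) is the position $p$ in that rule.

Label positions by their types and profiles, and non-root worlds by the formulas for which they were created. The labels come from a finite set computable from $\varphi$. Adjacency is MSO-definable, since types record the formulas $\Diamond_Aa$. So are crews, runs as sets of positions, and the relations of $\mathcal M'$. Apply Lemmas 4.7 and 4.2. ∎

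### 4.3 Both Operators without World Nominals

A witness for $\neg\mathsf C\psi$ is a path of my friends, who then occur both in my world and further along the path. Witnesses for $\hat{\mathsf D}$ can carry these agents into other worlds and other groups. We must prevent those groups from using the path illegitimately. To do so, we put a *gate* in front of it. A group can pass the whole gate only if its counterpart in $\mathcal M$ contains all my unnamed friends.

There are now no named worlds. Let $N$ be the set of named agents. We enlarge the kind of $(x,y)$ by the pairs $(H,\psi)$, with $H\subseteq N$ and $\mathsf C\psi\in\Sigma$, which have the following property: $\psi$ holds in every world reached from $y$ by one step of $x$ followed by any number of steps of members of $H$. There are still finitely many kinds, and they are still constant on classes.

Every unnamed position will have a *tag* in $N\cup\{*\}$. There are at least two tags, since $a_0\in N$.

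A *team* of a position $p$ of $w$ is a set of new positions attached to $p$. It has one member for each tag $\alpha$ and each type $t$ of an unnamed friend of $h(p)$ at $h(w)$. This member has tag $\alpha$, and its original is such a friend of type $t$.

**Definition 4.8.** Start with one world whose original satisfies $\varphi$. Give every world its named positions, and apply the following rules to all worlds and positions that arise.

**(a)** For each tag $\alpha$ and each kind $\kappa$ of an unnamed agent at $h(w)$, the world $w$ has an unattached position of kind $\kappa$ and tag $\alpha$, called a *slot*. If $w$ was created by (W) for a $\Box_K$-formula and a position $p$ of kind $\kappa$, the original of the slot is $h(p)$. Otherwise, choose any agent of kind $\kappa$ at $h(w)$, taking one who is not a friend of $\alpha$ if $\alpha\in N$ and this is possible.

**(b)** Every position receives a team.

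**(c)** Apply (W).

**(d)** For each position $p$ of $w$ and each $\mathsf C\psi\in\Sigma$ false at $(h(p),h(w))$, choose a witnessing path $h(w)=y_0S_{x_1}y_1\cdots S_{x_l}y_l$. Add a new branch $w=w_0,w_1,\dots,w_l$ with $h(w_i)=y_i$. If $x_i$ is named, let $p_i$ be its position in $w$. Otherwise let $p_i$ be a new tagged position of $w$, attached to $p$, with original $x_i$. By prefixing steps from $y_0$ to $y_0$, arrange that an initial segment of $p_1,\dots,p_l$ is a team of $p$. This team is the *gate* of the branch.

**Definition 4.9.** The agents of $\mathcal M'$ are the named agents and one new agent $z_p$ for each unnamed position $p$. For named $p$, let $z_p$ be the corresponding named agent. The relations *sits at* and *crosses* are the least ones satisfying these conditions.

- The agent $z_p$ sits at $p$.
- An agent sitting at a position $q$ in the crew of $w'$ crosses the edge into $w'$. If it is unnamed, it sits at the slot of $w'$ with the kind and tag of $q$.
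- On a branch from (d), the agent $z_{p_i}$ crosses the edge $(w_{i-1},w_i)$. If it is unnamed, it sits in $w_i$, and also in $w_{i-1}$ if $i>1$, at the slot with the kind of $(x_i,y_i)$ and the tag of $p_i$.

The relation $S'_z$ is the equivalence relation generated by the edges that $z$ crosses. Two agents are friends at $w$ if they sit at adjacent positions of $w$. The valuation is copied from $h(p)$ to $z_p$ and from $h(w)$ to $w$.

The required slots exist by (1) and the constancy of kinds. For a named agent $a$, the map $h$ sends $S'_a$ into $S_a$.

The worlds in which an unnamed $z_p$ sits form one or two of its classes, and its other classes are singletons. Its *home class* is a subtree rooted at the world of $p$. If $p=p_i$ on a branch and $i>1$, it also has a *remote class*, a subtree rooted at $w_{i-1}$. In that case the home class contains no world at or below $w_1$, since $z_{p_i}$ does not cross the first edge of the branch.

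Thus an agent sits at no more than one position in each world, and the kind of this position is constant on each class. In particular friendship is irreflexive, and $\mathcal M'$ is a model.

**Lemma 4.10.** Let $T$ be a non-empty team of a position $p$ of $w$, and let $U$ be the set of unnamed friends of $h(p)$ at $h(w)$. Suppose that $v$ lies in the home class of $z_t$ for every $t\in T$. Then:

1. $h(w)S_xh(v)$ for all $x\in U$.
2. If all these agents $z_t$ sit adjacent to a position $q$ of $v$, then $U\subseteq R_{h(v)}(h(q))$.

*Proof.* We use induction on the distance from $w$ down to $v$.

Let $v=w$. The first claim is trivial. If $q$ is named, the second holds because $T$ represents every type in $U$, and types record friendship with named agents. If $q$ is unnamed, it is adjacent to two positions attached to $p$, so $q=p$.

Let $v$ be a child of $v^-$, and suppose that both claims hold for $v^-$. All agents of the team cross the edge $(v^-,v)$. They occupy at least two positions of $v^-$, since they have at least two tags. So this edge comes neither from (d) nor from a $\Box_K$-formula. It was created for a $\mathsf D$-formula at a position adjacent to all of them. The second claim for $v^-$ gives $h(v^-)S_xh(v)$ for all $x\in U$, and the first claim for $v$ follows.

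In $v$, the team sits in at least two slots. Distinct slots have no common unnamed neighbour, so the position $q$ in the second claim belongs to some $a\in N$. Let $x\in U$ have kind $\kappa$ at $h(w)$. By the first claim, it has kind $\kappa$ at $h(v)$ too. Some agent of the team sits at the slot of $v$ with kind $\kappa$ and tag $a$, so the original of this slot is a friend of $a$. By (a), every agent of kind $\kappa$ at $h(v)$ is then a friend of $a$. In particular $x$ is. ∎

**Lemma 4.11.** If $z$ sits at a position $q$ of $v$, then $(z,v)$ and $(h(q),h(v))$ satisfy the same formulas of $\Sigma$.

*Proof.* We use induction on the formula. As before, the hypothesis for $a_0$ shows that an agent-free argument has the same value at any world and at its original. Atoms, Boolean connectives and $@_a$ are immediate.

*Case $\Box_A\psi$.* Friends of $z$ sit at positions whose originals are friends of $h(q)$. Conversely, every type of a friend of $h(q)$ is represented at an adjacent named position or in the team of $q$.

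*Case $\Box_K\psi$.* If the formula is true in $\mathcal M$, use reflexivity and the constancy of the kind on the class of $z$. If it is false, $z$ crosses into the child given by (W). There it sits at a position with original $h(q)$, by (a) if it is unnamed. So $\psi$ fails there.

*Case $\mathsf D\psi$.* If the formula is false in $\mathcal M$, all friends of $z$ cross into the child given by (W). Suppose that it is true, and that no friend of $z$ distinguishes $v$ from $v'$. Then $h(v)S_xh(v')$ for each named friend $x$ of $h(q)$. The same holds for unnamed friends by Lemma 4.10(1), applied to the team of $q$. So $\psi$ holds at $h(v')$.

*Case $\mathsf C\psi$.* If the formula is false in $\mathcal M$, the branch from (d) refutes it at $(z,v)$. Suppose that it is true. Put
$$G=R'_v(z),\qquad G^*=R_{h(v)}(h(q)),\qquad H=G\cap N=G^*\cap N .$$
We may assume that $G\ne\emptyset$, so $G^*\neq\emptyset$. Let $Y$ be the set of worlds reached from $h(v)$ by steps of members of $G^*$. Then $\psi$ holds throughout $Y$. Call a kind *safe* if it contains $(H,\psi)$. The kind of $(x,y)$ is safe whenever $x\in G^*$ and $y\in Y$.

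*Claim.* If a home or remote class of an unnamed $z'\in G$ can be reached from $v$ by steps of members of $G$, then its kind is safe.

The agent $z'$ sits in $v$ at a position whose original is in $G^*$. Hence its class containing $v$ has a safe kind. It remains to treat the case where $z'$ has two classes of different kinds and both can be reached.

Then $z'=z_{p_i}$ for a branch $w_0,\dots,w_l$ of some position $p$. The classes of a gate agent have equal kinds, so $p_i$ comes after the gate. The gate is non-empty because $x_i$ is unnamed. Therefore $i\ge3$.

The worlds $w_0$ and $w_i$ are connected by steps of members of $G$. Since the worlds form a tree, each edge between them is crossed by a member of $G$. Hence $z_{p_1},\dots,z_{p_i}\in G$, and all these agents sit in $v$.

The world $v$ is not at or below $w_1$. Otherwise $z_{p_i}$ would sit there through its remote class, which puts $v$ at or below $w_2$. But $z_{p_1}$ sits in no such world.

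So $v$ lies in the home classes of all gate agents, and also in that of $z'$. By Lemma 4.10, all unnamed friends of $h(p)$ at $y_0$ belong to $G^*$, and $y_0\in Y$. The named agents among $x_1,\dots,x_i$ belong to $H$. It follows that $y_i\in Y$ and $x_i\in G^*$. So the kind of the remote class is safe, which proves the claim.

Now take a path of steps of members of $G$ from $v$ to $v'$, and delete its stationary steps. If it uses only named agents, then $h(v')\in Y$. Otherwise its last unnamed step ends in a class of safe kind. The remaining steps belong to members of $H$ and are preserved by $h$. In both cases $\psi$ holds at $h(v')$, and hence at $v'$. ∎

*Proof of Theorem 4.1(3).* Code the scaffold as in Section 4.2, with one change for the branches from (d). The parent of $w_1$ is $p$, and the parent of both $w_{i+1}$ and an unnamed $p_i$ is $w_i$. The position to which $p_i$ is attached is then its nearest ancestor that is a position.

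Labels record types, kinds, tags and the rule that created a node. At $w_i$ they also record the kind of $(x_i,y_i)$, which identifies $x_i$ if it is named. Adjacency and crews are MSO-definable. The positions at which a given agent sits form the least set closed under the definable rules of Definition 4.9. Hence $\mathcal M'$ is MSO-definable in a countable forest with a computable finite set of labels. Apply Lemmas 4.11 and 4.2. ∎

**Corollary 4.12.** Facebook logic extended by $\mathsf C$ and $\mathsf D$, applied to Boolean combinations of formulas $@_a\psi$, is decidable.

*Proof.* Record its variables in types but not in kinds. Make a variable true at $(z,w)$ if $z$ sits in $w$ at a position whose type contains it. The proof above is otherwise unchanged. ∎

## 5 Undecidable Extensions

Both reductions in this section use one named world to keep the relevant part of the model in view. This adapts the spy-point technique of Blackburn and Seligman [5].

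### 5.1 Agent-Free Arguments

**Theorem 5.1.** Let $\mathsf O$ be $\mathsf C$ or $\mathsf E^n$ with $n\ge2$. Then $\mathcal L(\mathsf D,\mathsf O)$ and $\mathcal L(\mathsf A,\mathsf O)$ are undecidable, even with only one world nominal.

Fix $(\Gamma,\mathit{Hor},\mathit{Ver})$. Agents will represent the columns of a tiling, and worlds will represent its rows.

Below, $e$ ranges over $\{0,1\}$, $d$ over the integers modulo 3, and $\gamma,\delta$ over $\Gamma$. We use a world nominal $k$, agent nominals $o,u,u',b_e,s_e,t^e_\gamma$, variables $q_e,p_\gamma,\mathit{err}\in\mathbf{Prop}_K$, and variables $c_d,r_\gamma\in\mathbf{Prop}_A$. Put
$$\begin{aligned}
\mathit{col}&:=c_0\lor c_1\lor c_2, & T^e_\gamma&:=\neg\Diamond_At^e_\gamma,\\
\mathit{in}&:=@_k\Box_K\Diamond_Au, & \mathit{new}(\psi)&:=\Diamond_A(\psi\land\mathit{in}\land\Diamond_K\mathit{err}),\\
\boxdot\psi&:=@_k@_o\Box_K@_u\psi, & \mathit{ban}(\alpha,\beta)&:=\boxdot\big(\Box_A(\alpha\lor\beta\to\Diamond_Ag)\land @_g\mathsf O\neg\mathit{err}\big).
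\end{aligned}$$
Each use of $\mathit{ban}$ has its own fresh agent nominal $g$. The following formulas are common to both languages.

- (T1) $@_o\mathit{in}\land @_k(q_0\land @_u\Diamond_A(c_0\land\mathit{in}))$.
- (T2) $\boxdot\Box_A(c_d\to\Diamond_K\mathit{new}(c_{d+1}))$.
- (T3) $\mathit{ban}(c_d\land T^e_\gamma,\ c_{d+1}\land T^e_\delta)$, for $(\gamma,\delta)\notin\mathit{Hor}$.
- (T4) $\boxdot(q_e\to\Box_A\neg(\mathit{col}\land T^{1-e}_\gamma\land T^e_\delta))$, for $(\gamma,\delta)\notin\mathit{Ver}$.

It remains to copy the tile of each column from one world to the next. With $\mathsf A$, we use:

- (A1) $\boxdot\Big(q_e\to\Diamond_A\big(\Box_K\bigwedge_\gamma\Diamond_At^e_\gamma\ \land\ \Diamond_K(q_{1-e}\land\mathsf A(\mathit{in}\to\Diamond_Kk))\ \land\ \Diamond_K\mathsf A(\mathit{col}\to\bigvee_\gamma\Diamond_Kp_\gamma)\big)\Big)$.
- (A2) $\boxdot @_{t^e_\gamma}\mathsf O\neg p_\gamma$.

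With $\mathsf D$, we instead create an agent for each cell, who holds the tile as a personal property. Let $\eta_e$ be $b_e$ if $\mathsf O=\mathsf E^2$, and $\top$ otherwise.

- (D1) $\boxdot\big(q_e\to\hat{\mathsf D}q_{1-e}\land\Diamond_A(\eta_e\land\Diamond_Au'\land\Box_K\Diamond_As_e)\big)$.
- (D2) $\boxdot\Box_A(\mathit{col}\to\Box_K\Diamond_Au')$.
- (D3) $\boxdot\Big(q_e\to @_{u'}\hat{\mathsf D}\,@_{u'}\Box_A\big(\mathit{col}\to\Diamond_A(\Diamond_Ab_e\land\hat{\mathsf D}\,@_{b_e}\mathit{new}(\bigvee_\gamma r_\gamma))\big)\Big)$.
- (D4) $\boxdot @_{s_e}(\Diamond_Ab_e\land\mathsf O\neg\mathit{err})$.
- (D5) $\mathit{ban}(c_d\land\neg T^e_\gamma,\ r_\gamma\land\neg\Diamond_As_e)$.

Let $\Phi_{\mathsf A}$ be the conjunction of all T- and A-formulas, and $\Phi_{\mathsf D}$ that of all T- and D-formulas. All arguments of $\mathsf O$ and $\mathsf D$ are agent-free.

**Lemma 5.2.** If $\Phi_{\mathsf A}$ or $\Phi_{\mathsf D}$ is satisfiable, then there is a tiling.

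*Proof.* Call an agent *inner* if it satisfies $\mathit{in}$, which does not depend on the world. Call a world $w$ *central* if $kS_zw$ for all inner $z$. The world $k$ is central. At a central world, every inner agent is a friend of $u$. Since $o$ is inner, every formula under $\boxdot$ holds there for $u$.

Say that $z$ *leads to* $z'$ if both are inner and $kS_zvS_{z'}v'$ for some $v$ and some $\mathit{err}$-world $v'$. In this case $\mathit{ban}(\alpha,\beta)$ excludes a central world at which $z$ satisfies $\alpha$ and $z'$ satisfies $\beta$. Indeed, both would be friends of $g$, and they would reach $v'$ in two steps.

By (T1) and (T2), there are inner agents $z_0,z_1,\dots$ such that $z_i$ satisfies $c_{i\bmod3}$ and leads to $z_{i+1}$.

*Claim.* For each central $q_e$-world $w$ there is a central $q_{1-e}$-world $w^+$ such that, for every $i$, some $T^e_\gamma$ holds at both $(z_i,w)$ and $(z_i,w^+)$.

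For $\Phi_{\mathsf A}$, formula (A1) gives an agent $x$ and worlds $w^+,w'$ in its class of $w$. The world $w^+$ is central and satisfies $q_{1-e}$. From $w'$, the agent $z_i$ has a step to a $p_\gamma$-world for some $\gamma$. At both $w$ and $w^+$, the agent $x$ is a friend of $t^e_\gamma$. By (A2), $z_i$ is not.

For $\Phi_{\mathsf D}$, formula (D1) gives a $q_{1-e}$-world $w^+$ which no friend of $u$ at $w$ distinguishes from $w$. So $w^+$ is central. It also gives an agent $x$ satisfying $\eta_e$, who is a friend of $u$ and $u'$ at $w$ and a friend of $s_e$ throughout its class of $w$. This class contains $w^+$.

Let $w'$ witness the first $\hat{\mathsf D}$ in (D3). Then $wS_xw'$. By (D2), we have $wS_{z_i}w'$, and $z_i$ is a friend of $u'$ at $w'$. Thus $z_i$ and $b_e$ have a common friend at $w'$ who satisfies the second $\hat{\mathsf D}$-formula. This gives a world $v$ with $w'S_{z_i}v$ and $w'S_{b_e}v$. It also gives an inner agent $f$ who satisfies some $r_\gamma$ and has a step from $v$ to an $\mathit{err}$-world. In particular $z_i$ leads to $f$.

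From either $w$ or $w^+$, steps of $x,b_e,f$ reach this $\mathit{err}$-world. If $\mathsf O=\mathsf E^2$, then $x=b_e$ and two steps suffice. Both $x$ and $b_e$ are friends of $s_e$ at $w$ and $w^+$, so by (D4) the agent $f$ is not. Now (D5) forces $T^e_\gamma$ for $z_i$ at both worlds. This proves the claim.

Put $w_0=k$ and $w_{j+1}=w_j^+$, using $e=j\bmod 2$. Let $\tau(i,j)$ be the tile which the claim gives for $z_i$ and $w_j$. Then (T3) at $w_j$ gives the horizontal condition, and (T4) at $w_{j+1}$ gives the vertical one. ∎

**Lemma 5.3.** If there is a tiling $\tau$, then $\Phi_{\mathsf A}$ and $\Phi_{\mathsf D}$ are satisfiable.

*Proof.* We describe a model for each formula. Distinct nominals have distinct values. Unlisted classes are singletons, and unlisted friendships and atomic facts do not hold.

*The common part.* Take worlds $w_j,w'_j,l_i,l'_i,v_{ij}$ and agents $z_i,x_j$, for $i,j\in\mathbb N$. Put $k=w_0$ and $Z=\{w_j\mid j\in\mathbb N\}$. Let $q_{j\bmod2}$ hold at $w_j$, let $\mathit{err}$ hold at $l'_i$, and let $c_{i\bmod3}$ hold of $z_i$. Write $j_e$ for the member of $\{j-1,j\}$ with parity $e$. When $j_e=-1$, objects with this index are omitted.

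The agent $o$ has the class $Z$, and $x_j$ has the class $\{w_j,w_{j+1},w'_j\}$. The agent $z_i$ has the *main* class $Z\cup\{l_i\}$ and, if $i>0$, the class $\{l_{i-1},l'_{i-1}\}$. The friendships are as follows.

- The agent $u$ is a friend of $o$ and all $z_i$ everywhere, and of $x_j$ at $w_j$.
- The agents $z_i$ and $z_{i+1}$ are friends at $l_i$.
- At $w_j$, the agent $t^e_\gamma$ is a friend of $z_i$ unless $j_e\ge0$ and $\tau(i,j_e)=\gamma$.
- At $w_j$, the friends of the nominal $g$ of $\mathit{ban}(\alpha,\beta)$ are the agents satisfying $\alpha\lor\beta$.

*The model for $\Phi_{\mathsf A}$.* Give $z_i$ the further classes $\{w'_j,v_{ij}\}$, and let $p_{\tau(i,j)}$ hold at $v_{ij}$. Make $x_j$ a friend of every $t^{j\bmod 2}_\gamma$ throughout its listed class.

Formulas (T1), (T2), (T4) and (A1) hold directly. A group of agents $z_i$ can reach $l'_i$ from $Z$ only if it contains both $z_i$ and $z_{i+1}$. For a group in (T3), this would contradict the horizontal condition.

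For (A2), the friends of $t^e_\gamma$ at $w_j$ are $x_{j_e}$ and some of the $z_i$. They can reach $v_{ij'}$ only if $j'=j_e$ and $z_i$ is among them. In that case $\tau(i,j')\neq\gamma$.

*The model for $\Phi_{\mathsf D}$.* Start again from the common part. Add $\mathit{err}$-worlds $v'_{ij}$ and agents $m_i,f_{ij}$, where $f_{ij}$ satisfies $r_{\tau(i,j)}$. Add all $w'_j$ and $v_{ij}$ to the main class of $z_i$. Give $f_{ij}$ the classes $Z$ and $\{v_{ij},v'_{ij}\}$. For $j\equiv e\pmod 2$, give $b_e$ the class $\{w'_j\}\cup\{v_{ij}\mid i\in\mathbb N\}$.

If $\mathsf O=\mathsf E^2$, let $x_j$ be $b_e$ itself, and merge this class with $\{w_j,w_{j+1},w'_j\}$. The merged classes of $b_e$ are disjoint.

Add the following friendships.

- Everywhere, $u$ is a friend of all $f_{ij}$, $u'$ of all $z_i$, and $s_e$ of $b_e$.
- At $w_j$, the agent $u'$ is a friend of $x_j$, and $s_e$ is a friend of all $f_{ij'}$ with $j'\ne j_e$.
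- For $j\equiv e\pmod 2$, the agent $x_j$ is a friend of $s_e$ throughout its class of $w_j$. At $w'_j$, the agent $m_i$ is a friend of $z_i$ and $b_e$. At $v_{ij}$, the agent $b_e$ is a friend of $f_{ij}$.

The T-formulas hold as before, and (D2) is immediate. At $w_j$, the witnesses for (D1) are $w_{j+1}$ and $x_j$. Those for (D3) are $w'_j,m_i,v_{ij},f_{ij}$.

A group in (D5) contains no two consecutive agents $z_i,z_{i+1}$. So it could reach $\mathit{err}$ from $w_j$ only by containing both some $z_i$ and $f_{ij'}$. But membership of $f_{ij'}$ means that $j'=j_e$ and $\tau(i,j_e)=\gamma$, which excludes $z_i$.

For (D4), the friends of $s_e$ at $w_j$ are $b_e$, $x_{j_e}$ and the $f_{ij'}$ with $j'\ne j_e$. Consider the set
$$Z'=Z\cup\{w'_{j_e}\}\cup\{v_{ij_e}\mid i\in\mathbb N\}.$$
If $\mathsf O\ne\mathsf E^2$, this set is closed under their steps and contains no $\mathit{err}$-world. If $\mathsf O=\mathsf E^2$, their first step from $w_j$ stays in $Z'$, and none of them has a step from $Z'$ to an $\mathit{err}$-world. ∎

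Theorem 5.1 follows from Lemmas 5.2 and 5.3 and Theorem 2.4. Together with Theorem 4.1, it gives the classification.

**Corollary 5.4.** Let $X\subseteq\{\mathsf A,\mathsf D,\mathsf C,\mathsf E^2,\mathsf E^3,\dots\}$. Then $\mathcal L(X)$ is decidable if and only if $X\subseteq\{\mathsf A,\mathsf D\}$ or $X\cap\{\mathsf A,\mathsf D\}=\emptyset$.

### 5.2 Arbitrary Arguments

We now let the argument of a group operator depend on the agent. The proof uses only two properties of the operator $\mathsf O$.

- (G1) If $R_y(x)=\{z\}$, then $(x,y)\models\mathsf O\psi$ if and only if $(x,y')\models\psi$ whenever $yS_zy'$.
- (G2) If $R_y(x)\neq\emptyset$ and $(x,y)\models\mathsf O\psi$, then $(x,y)\models\mathsf D\psi$.

Each of $\mathsf D$, $\mathsf S$, $\mathsf E^n$ for $n\geq 1$, and $\mathsf C$ has both properties.

**Theorem 5.5.** If $\mathsf O$ satisfies (G1) and (G2), then $\mathcal L_{\rm AK}$ extended by $\mathsf O$ with arbitrary arguments is undecidable, even with only one world nominal.

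We reduce from a variant of Wang's lag systems [19]. An *instance* consists of a finite alphabet $\Gamma$, a word $\sigma$ of length at least 3, and a partial map $P:\Gamma^3\to\Gamma^+$. A *solution* is an infinite word $s=s_0s_1\cdots$ such that all $P_t:=P(s_ts_{t+1}s_{t+2})$ are defined and $s=\sigma P_0P_1\cdots$.

**Lemma 5.6.** It is undecidable whether an instance has a solution.

*Proof.* Take a deterministic Turing machine which never moves left of its first cell. Letters are cell contents, possibly with a state, and a separator $\#$. Let $\sigma$ be the initial configuration on two blank cells, between two separators.

If the middle letter of a triple is a cell, $P$ returns the next content of that cell, except that it is undefined on a halting state. If the middle letter is $\#$, it returns a blank followed by $\#$. A solution must list the successive configurations. So it exists exactly when the machine does not halt. ∎

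*Proof of Theorem 5.5.* Use nominals $k,o,b_0,b_1$ and variables $q_0,q_1,\mathit{side},p_\gamma\in\mathbf{Prop}_K$. For a word $\rho=\gamma_0\cdots\gamma_m$, put
$$\begin{aligned}
\bigcirc\psi&:=\textstyle\bigwedge_e(q_e\to\mathsf O(q_{1-e}\to\psi)), & \triangleright\psi&:=\mathsf O(\mathit{side}\to\psi),\\
[\rho]&:=\textstyle\bigwedge_{i\le m}\bigcirc^i(p_{\gamma_i}\land\bigwedge_{\delta\neq\gamma_i}\neg p_\delta), & \mathit{write}(\rho)&:=[\rho]\land\bigcirc^{m+1}\Diamond_Kk .
\end{aligned}$$
Let $\mathit{ord}:=@_k\Diamond_Ab_0$. For $\rho\in\operatorname{dom}P$, put
$$\mathit{jump}_\rho:=\Diamond_A\top\land\Box_A(\mathit{ord}\land\Diamond_Kk)\land\mathsf O\big((q_0\lor q_1)\land\neg k\to\mathit{write}(P(\rho))\big).$$
Let $\Psi$ be the conjunction of

- (I1) $@_k\big(q_0\land @_{b_0}\Box_A(\triangleright\neg\Diamond_Kk\lor\mathit{write}(\sigma))\big)$

and the formulas $@_k@_o\Box_K(q_e\to @_{b_e}\psi)$, where $e\in\{0,1\}$ and $\psi$ is one of

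- (I2) $\Diamond_K\mathit{side}\land\Diamond_K(q_{1-e}\land\neg k\land @_o\Diamond_Kk)\land\Diamond_A(\mathit{ord}\land\triangleright\Diamond_Kk)$,
- (I3) $\Box_A(\Box_Ab_e\land\bigcirc\Diamond_Ab_{1-e})$,
- (I4) $\Box_A\bigvee_{\rho\in\operatorname{dom}P}\big([\rho]\land(\bigcirc\triangleright\neg\Diamond_Kk\lor\triangleright\mathit{jump}_\rho)\big)$.

We show that $\Psi$ is satisfiable exactly when there is a solution.

Suppose that $\Psi$ holds in a model. Put $w_0=k$. At $w_j$, with $e=j\bmod2$, let $v_j$ and $w_{j+1}$ witness the first two conjuncts of (I2). Let $U$ be the set of agents satisfying $\mathit{ord}$.

By induction using (I3) and (G1), the only friend of any $z\in U$ at $w_j$ is $b_{j\bmod2}$. So $\bigcirc\psi$ at $(z,w_j)$ implies $\psi$ at $(z,w_{j+1})$, and $\triangleright\psi$ at $(z,w_j)$ implies $\psi$ at $(z,v_j)$. By (I2), the sets
$$U_t=\{z\in U\mid v_tS_zk\}$$
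are non-empty. By (I4), each $w_j$ carries a unique letter $s_j$, and each $P_t$ is defined.

Put $j_t=|\sigma P_0\cdots P_{t-1}|$. We prove by induction that $s$ begins with $\sigma P_0\cdots P_{t-1}$ and that $w_{j_t}S_zk$ for all $z\in U_t$. For $t=0$, this follows from (I1).

Let $z\in U_{t+1}$. Then $\bigcirc\triangleright\neg\Diamond_Kk$ fails at $(z,w_t)$, so $\mathit{jump}_{s_ts_{t+1}s_{t+2}}$ holds at $(z,v_t)$. The friends of $z$ there form a non-empty subset of $U_t$. By the induction hypothesis, none of them distinguishes $v_t$ from $w_{j_t}$. Hence (G2) gives $\mathit{write}(P_t)$ at $(z,w_{j_t})$. This completes the induction, so $s$ is a solution.

Conversely, let $s$ be a solution, and define $j_t$ as above. Take worlds $w_j,v_j$ with $k=w_0$, and agents $o,b_0,b_1,z_0,z_1,\dots$. Let $q_{j\bmod2}$ and $p_{s_j}$ hold at $w_j$, and $\mathit{side}$ at $v_j$.

The relation $S_o$ is universal. The other non-singleton classes are $\{w_j,v_j,w_{j+1}\}$ for $b_{j\bmod2}$, and $\{k,v_t,w_{j_t}\}$ for $z_t$. At $w_j$, the agent $b_{j\bmod2}$ is a friend of every $z_t$. At $v_t$, the agents $z_t$ and $z_{t+1}$ are friends. There are no other friendships.

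By (G1), at any $(z_t,w_j)$ the operators $\bigcirc$ and $\triangleright$ move exactly to $w_{j+1}$ and $v_j$. This gives (I1), (I2) and (I3). In (I4) at $w_t$, take $\rho=s_ts_{t+1}s_{t+2}$. The first alternative holds for every $z_i$ except $z_{t+1}$. The only friend of $z_{t+1}$ at $v_t$ is $z_t$. By (G1), the formula $\mathit{jump}_\rho$ therefore reduces to $\mathit{write}(P_t)$ at $(z_{t+1},w_{j_t})$. This holds because $s$ is a solution and $j_t+|P_t|=j_{t+1}$. ∎

## 6 Future Work and Perspective

### 6.1 Languages without World Nominals

Corollary 5.4 and Theorem 5.5 settle decidability for all the operators considered when world nominals are present. Theorem 4.1(3) shows that the border moves when they are removed. We have not classified $\mathcal L^-(\mathsf D,\mathsf E^n)$ for $n\ge 2$. The gates of Section 4.3 lengthen witnessing paths, so that construction does not apply to $\mathsf E^n$. Theorem 5.5 also leaves open which operators with arbitrary arguments are decidable without world nominals.

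### 6.2 Complexity and Proof Systems

Our decision procedures use Theorem 2.3 and give no elementary time bounds. The exact complexity of the three decidable languages remains to be determined. It would also be useful to have terminating tableau calculi for them. For $\mathcal L^-(\mathsf C,\mathsf D)$, the finitely many slots suggest what information a tableau must pass from one world to the next.
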